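\documentclass[11pt,reqno]{amsart}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[all]{xy}

\newcommand{\W}{\mathcal{W}}
\newcommand{\Wt}{\tilde{\mathcal{W}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vp}{\varphi}
\newcommand{\rd}{\partial}
\newcommand{\nm}{\nabla^{(m)}}
\newcommand{\FKL}{F_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Row divergences and dual flatness]{Row divergences and dual flatness on the space of positive transition measures}
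\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 53B12; Secondary 60J10, 15B48}
\keywords{information geometry, Markov chains, positive transition measures, Bregman divergences, $F$-divergences, dually flat structures}

\begin{abstract}
Nakajima enlarged the space of transition probabilities on a strongly connected graph with at least two states to the space of positive transition measures, and found on it an $F$-divergence which is a Bregman divergence. We turn this existence theorem into a classification. We consider all divergences obtained by averaging arbitrary smooth divergences of the rows with the left Perron--Frobenius eigenvector. Except on exactly twelve graphs, all with at most four states, such a divergence is Bregman in some coordinate system if and only if the divergence of each row is Bregman in the matrix entries. Outside the same exceptions, flatness of the induced connection already forces the expectation parameters to be affine coordinates. On every graph, the twelve included, Nakajima's divergence is the only Bregman divergence among the $F$-divergences of smooth standard convex functions. In contrast with Amari's theory of positive measures, no other $\alpha$-divergence even induces a flat connection when the graph has at least three edges.
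\end{abstract}

\maketitle

\section{Introduction}
The transition probabilities on a finite strongly connected directed graph $(\X,\E)$ form a manifold $\W$. Nagaoka \cite{Nagaoka} showed that $\W$ is an exponential family and hence dually flat, and this geometry has been applied to estimation \cite{HW} and to data processing \cite{WW}. Nakajima \cite{Nakajima} placed $\W$ inside the cone $\F^+$ of positive functions on $\E$ and singled out the hypersurface $\Wt$ on which the Perron--Frobenius root is one, \emph{the space of positive transition measures}. He defined $F$-divergences on $\F^+$ and proved that the one given by
\[
\FKL(t)=-\log t+t-1
\]
is a Bregman divergence in the extended expectation parameters. It gives $\Wt$ a dually flat structure extending that of $\W$.

The model for this construction is Amari's theorem on positive measures on a finite set \cite{Amari}, and that theorem is a classification. The $F$-divergences which become Bregman divergences after a componentwise change of coordinates are exactly the $\alpha$-divergences, so that there is a one-parameter family of flat connections; for probability distributions see also \cite[Theorem 5]{Jiao}. Nakajima's theorem supplies one divergence in one coordinate system. It leaves open which other divergences on $\Wt$ are Bregman, and whether the $\alpha$-family survives. To our knowledge these questions have not been answered. Bregman divergences of transition matrices have also been studied with a stationary distribution fixed in advance \cite{CW}, whereas the weight considered here moves with the matrix.

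We answer these questions for a class much larger than that of $F$-divergences. Throughout, the graph has at least two states and all divergences are smooth. Let $f_x$ be the $x$-th row of $f\in\Wt$ and $\mu_f$ the normalized left Perron--Frobenius eigenvector. For arbitrary divergences $d_x$ of the rows, we call
\[
\D(f,g)=\sum_{x\in\X}\mu_f(x)\,d_x(f_x,g_x)
\]
a \emph{row divergence}. If each $d_x$ is Bregman in the matrix entries, then $\D$ is Bregman in the expectation parameters (Proposition \ref{prop:exist}). This contains Nakajima's theorem, and it follows from a known identity for perspective functions (cf.\ \cite{NMO}). Our main result is the converse, with no assumption on the coordinates (Theorem \ref{thm:main}). Write $\nabla$ for the connection induced by $\D$ and $\nm$ for the flat connection of the expectation parameters. For all but twelve graphs, we obtain the following picture:
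\[
\xymatrix@C=3em{
\text{each $d_x$ is Bregman in the entries}\ar@{<=>}[r]\ar@{=>}[d] & \text{$\D$ is Bregman in some coordinates}\ar@{=>}[d]\\
\nabla=\nm\ar@{<=>}[r] & \text{$\nabla$ is flat}
}
\]
The twelve graphs are the directed cycles of length two or three with any set of loops added, and the directed cycle of length four with at least one loop added. On each of them we construct a row divergence for which both equivalences fail.

For $F$-divergences we treat every graph. The function $\FKL$ is the only smooth standard convex function whose divergence on $\Wt$ is Bregman in some coordinates. If $|\E|\ge3$, the same holds on $\F^+$, and the connection on $\Wt$ is flat exactly when $F'''(1)=-2$ (Theorem \ref{thm:F}). Thus, on such graphs, only one member of Amari's $\alpha$-family remains flat. The obstruction is the trace of the curvature, which we compute along $\W$.

In \S2 we recall Nakajima's construction and prepare two lemmas. The classification of row divergences occupies \S3, and $F$-divergences are treated in \S4. In \S5 we comment on a connection with random trees and on the scope of the results.

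\section{Positive transition measures and the dually flat structure}
Let $\X$ be a set of $n\ge2$ states and let $\E\subset\X\times\X$ be strongly connected. An edge $(x,x)$ is a \emph{loop}. For $f\in\R^\E$, let $A(f)$ be the matrix with entries $f(x,y)$ on $\E$ and zero elsewhere. For $f\in\F^+=(0,\infty)^\E$, the Perron--Frobenius root $r(f)$ of $A(f)$ is a simple eigenvalue, and it is the only eigenvalue with a positive eigenvector. Let $\mu_f$ be its left eigenvector with total mass one. Put
\[
\Wt=\{f\in\F^+\mid r(f)=1\},
\]
and let $\W\subset\Wt$ be the set on which all row sums are one. By \cite[Lemma 3.3]{Nakajima}, the map
\[
\bar T:\F^+\to\overline M=(0,\infty)^\E,\qquad f\mapsto\eta=(\eta_{xy}),\quad \eta_{xy}=\mu_f(x)f(x,y),
\]
is a diffeomorphism, and $\eta^y:=\sum_x\eta_{xy}=r(f)\mu_f(y)$. It sends $\Wt$ onto the open simplex $\sum\eta_{xy}=1$. We write $\nm$ for the flat connection on $\Wt$ for which the \emph{expectation parameters} $\eta_{xy}$ are affine functions.

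A \emph{divergence} on a manifold is a smooth function $\rho(p,q)\ge0$ which vanishes exactly for $p=q$ and for which $h(X,Y)=-\rho[X|Y]$ is positive definite. Here vector fields before and after the bar act on $p$ and $q$ respectively, and the result is restricted to the diagonal. Following Eguchi \cite{Eguchi}, the formulas
\[
h(\nabla_XY,Z)=-\rho[XY|Z],\qquad h(\nabla^*_XY,Z)=-\rho[Z|XY]
\]
define torsion-free connections which are dual with respect to $h$. One is flat if and only if the other is, and the structure is then \emph{dually flat} \cite{AN}. For a smooth function $\vp$ on an open set of $\R^N$, put
\[
B_\vp(p,q)=\vp(p)-\vp(q)-d\vp_q(p-q).
\]
We call $\rho$ \emph{Bregman} if $\rho(p,q)=B_\vp(\xi(p),\xi(q))$ for some global coordinate system $\xi$ and some $\vp$. The image of $\xi$ is not required to be convex. We use the same word for the degenerate function $\bar\D_F$ below.

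A \emph{standard convex function} is a strictly convex $F:(0,\infty)\to\R$ with $F(1)=F'(1)=0$ and $F''(1)=1$; we always take it smooth. Nakajima's $F$-divergences on $\Wt$ and on $\F^+$ are
\[
\D_F(f,g)=\sum_{(x,y)\in\E}\mu_f(x)f(x,y)F\Big(\frac{g(x,y)}{f(x,y)}\Big),\qquad
\bar\D_F(f,g)=r(f)\,\D_F\Big(\frac f{r(f)},\frac g{r(g)}\Big).
\]

\begin{thm}[{\cite[Theorems 3.4 and 3.7]{Nakajima}}]\label{thm:N}
For $F=\FKL$ we have $\bar\D_F(f,g)=B_{\bar\vp}(\bar T(f),\bar T(g))$, where $\bar\vp(\eta)=\sum_{(x,y)\in\E}\eta_{xy}\log(\eta_{xy}/\eta^x)$. The resulting dually flat structure of $\Wt$ restricts to Nagaoka's structure of $\W$.
\end{thm}

We need some notation for rows. Put $\E_x=\{y\mid(x,y)\in\E\}$ and regard $\R^{\E_x}$ as a coordinate subspace of $\R^\X$, with standard basis $\delta_y$ and the usual dot product. The $x$-th row of $X\in\R^\E$ is $X_x\in\R^{\E_x}$, and the \emph{support} of $X$ is $\{x\mid X_x\neq0\}$. Let $\Omega_x$ be the convex open set of positive $p\in\R^{\E_x}$, subject to $p_x<1$ if there is a loop at $x$.

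On $\Wt$ we abbreviate $A=A(f)$ and $\mu_x=\mu_f(x)$, and we let $v$ be any smoothly chosen positive solution of $Av=v$. Vector fields on $\Wt$ are regarded as $\R^\E$-valued functions. The symbols $XY_x$, $X\mu$ and $Xv$ denote componentwise derivatives along $X$.

\begin{lem}\label{lem:rows}
The following hold.
\begin{enumerate}
\item The image of $\Wt$ under $f\mapsto f_x$ is $\Omega_x$.
\item $T_f\Wt$ is the kernel of $\lambda(X)=\sum_x\mu_xX_x\cdot v$. For $y\ne x$, every vector of $\R^{\E_x}$ is the $x$-th row of a tangent vector supported in $\{x,y\}$.
\item Every $X\in T_f\Wt$ satisfies
\begin{equation}\label{eq:var}
(I-A)Xv=A(X)v,\qquad (X\mu)^T(I-A)=\mu^TA(X).
\end{equation}
For each $u\in\R^\X$ there is $Y\in T_f\Wt$ such that $Yv\in u+\R v$, and $Y_z=0$ whenever $((I-A)u)_z=0$.
\item Let $n\ge3$. If bilinear forms $Q_x$ on $\R^{\E_x}$ satisfy $\sum_xQ_x(X_x,Y_x)=0$ for all $X,Y\in T_f\Wt$, then all $Q_x$ vanish.
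\end{enumerate}
\end{lem}
\begin{proof}
Each state has an edge to another state, so $Av=v$ gives $f(x,x)<1$ at every loop. Conversely, given $p\in\Omega_x$, put $v_y=1$ for $y\ne x$ and $v_x=\sum_{y\neq x}p_y/(1-p_x)$. Take $f_x=p$ and choose the other rows positive with $f_z\cdot v=v_z$. Then $Av=v$, which proves (1).

Differentiating the eigenvalue equation on $\F^+$ and multiplying by $\mu^T$ gives $(\mu\cdot v)\,dr=\lambda$. All coefficients of $\lambda$ are positive, and (2) follows.

The equations \eqref{eq:var} are the derivatives of $Av=v$ and $\mu^TA=\mu^T$. Given $u$, put $Y_z=v_z^{-1}((I-A)u)_z\,f_z$. Then $A(Y)v=(I-A)u$, so $\lambda(Y)=0$ and $Yv-u\in\ker(I-A)=\R v$. This proves (3).

For (4), take distinct $x,y,z$ and use (2) to choose $X$ supported in $\{x,y\}$ and $Y$ supported in $\{x,z\}$, with $X_x$ and $Y_x$ arbitrary.
\end{proof}

For a function $\rho(p,q)$, let $V(\rho)$ be the linear span of all the functions $\rho(\cdot,q)-\rho(\cdot,q')$. The next lemma restates the usual description of Bregman divergences by dual coordinates \cite{AN}.

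\begin{lem}\label{lem:rank}
A divergence $\rho$ on an $N$-dimensional manifold is Bregman if and only if $\dim(V(\rho)+\R1)\le N+1$. In that case equality holds, $\nabla$ is flat, and every element of $V(\rho)+\R1$ is $\nabla$-affine.
\end{lem}
\begin{proof}
If $\rho$ is Bregman in the coordinates $\xi$, then $V(\rho)$ consists of affine functions of $\xi$. Conversely, suppose that the inequality holds. Expanding $\rho(\cdot,q)-\rho(\cdot,q_0)$ in a basis containing $1$, and padding with zeros if necessary, we get
\begin{equation}\label{eq:pair}
\rho(p,q)=\vp(p)+\psi(q)-\xi(p)\cdot\theta(q)
\end{equation}
with $\R^N$-valued $\xi$ and $\theta$. The coefficients $\psi,\theta$ are smooth, as they are recovered by evaluation at finitely many $p$. Since $h(X,Y)=X\xi\cdot Y\theta$, both $d\xi$ and $d\theta$ are invertible; in particular no padding occurs. The identity
\[
\rho(p,q)+\rho(q,p)=(\xi(p)-\xi(q))\cdot(\theta(p)-\theta(q))
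\]
shows that $\xi$ is injective. As $\rho$ vanishes to first order on the diagonal, $d\vp=\theta\cdot d\xi$ and $\rho=B_\vp$ in the coordinates $\xi$. Finally $h(\nabla_XY,Z)=XY\xi\cdot Z\theta$ gives $(\nabla_XY)\xi=XY\xi$, so $\xi$ is $\nabla$-affine.
\end{proof}

By \eqref{eq:pair}, the property of being Bregman is unchanged when the two arguments of a divergence are exchanged.

\section{Row divergences on a Markov chain and their dually flat structures}
\begin{dfn}
Given divergences $d_x$ on $\Omega_x$ for $x\in\X$, the associated \emph{row divergence} on $\Wt$ is $\D(f,g)=\sum_x\mu_f(x)d_x(f_x,g_x)$. A family of \emph{row potentials} is a family $\phi=(\phi_x)$ of smooth functions $\phi_x:\Omega_x\to\R$ with positive definite Hessians $\rd^2\phi_x$. We write $\D_\phi$ for the row divergence with $d_x=B_{\phi_x}$.
\end{dfn}

The $F$-divergence is the row divergence with $d_x(p,q)=\sum_yp_yF(q_y/p_y)$. We begin with the easy direction. Its proof applies to each row the scaling identity for Bregman divergences with an affine scale factor; see \cite[Theorem 1]{NMO}.

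\begin{prop}\label{prop:exist}
For row potentials $\phi$, define on $\overline M$
\[
\bar\vp_\phi(\eta)=\sum_{x\in\X}\eta^x\phi_x\Big(\frac{\eta_{x\bullet}}{\eta^x}\Big),\qquad \eta_{x\bullet}=(\eta_{xy})_{y\in\E_x}.
\]
Then $B_{\bar\vp_\phi}(\bar T(f),\bar T(g))=r(f)\D_\phi(f/r(f),g/r(g))$ for $f,g\in\F^+$. In particular, $\D_\phi$ is Bregman on $\Wt$, and its connection $\nabla$ is $\nm$.
\end{prop}
\begin{proof}
Fix $g$ and put $q_x=g_x/r(g)$. Since $\eta_{x\bullet}/\eta^x=f_x/r(f)$, the right-hand side equals
\[
\bar\vp_\phi(\eta)-\sum_x\big\{\eta^x\phi_x(q_x)+(d\phi_x)_{q_x}(\eta_{x\bullet}-\eta^xq_x)\big\}.
\]
This expression vanishes to first order at $\eta=\bar T(g)$, and the sum is linear in $\eta$. Hence the sum is the first-order Taylor polynomial of $\bar\vp_\phi$ at $\bar T(g)$.
\end{proof}

The choice $\phi_x(p)=\sum_yp_y\log p_y$ gives the identity in Theorem \ref{thm:N}.

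Now let $\D$ be any row divergence, with induced structure $(h,\nabla,\nabla^*)$. Let $h_x$ be the metric of $d_x$, and write its two connections as $\rd+K_x$ and $\rd+K_x^*$, where $\rd$ is the ordinary derivative on $\R^{\E_x}$. Thus $K_x$ and $K_x^*$ are fields of symmetric bilinear maps $\R^{\E_x}\times\R^{\E_x}\to\R^{\E_x}$. In formulas on $\Wt$, objects defined on $\Omega_x$ are evaluated at $f_x$.

\begin{lem}\label{lem:formulas}
We have $h(X,Y)=\sum_x\mu_xh_x(X_x,Y_x)$. Moreover, for vector fields $X,Y,Z$ on $\Wt$ and a smooth function $\chi$ on $\Omega_x$,
\begin{align}
\mu_x(\nm_XY)_x&=\mu_x\,XY_x+(X\mu_x)Y_x+(Y\mu_x)X_x,\label{eq:m}\\
\big(\nm d(\mu_x\chi)\big)(X,Y)&=\mu_x\,\rd^2\chi(X_x,Y_x),\label{eq:hess}\\
h(\nabla_XY-\nm_XY,Z)&=\sum_x\mu_xh_x(K_x(X_x,Y_x),Z_x),\label{eq:conn}
\end{align}
and
\begin{equation}\label{eq:dual}
h(\nabla^*_XY,Z)=\sum_x\big\{\mu_xh_x(XY_x+K^*_x(X_x,Y_x),Z_x)-(Z\mu_x)h_x(X_x,Y_x)\big\}.
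\end{equation}
\end{lem}
\begin{proof}
The formula for $h$ and \eqref{eq:dual} follow from the product rule, since $d_x$ vanishes to first order on the diagonal. Both $\mu_x=\eta^x$ and $\mu_xf_x=\eta_{x\bullet}$ are $\nm$-affine. Expanding $(\nm_XY)(\mu_xf_x)=XY(\mu_xf_x)$ and cancelling $(XY\mu_x)f_x$ gives \eqref{eq:m}. Substituting \eqref{eq:m} into $XY(\mu_x\chi)-(\nm_XY)(\mu_x\chi)$ gives \eqref{eq:hess}. Finally, apply \eqref{eq:hess} to the derivative $\chi$ of $d_x(\cdot,q)$ with respect to $q$ in the direction $Z_x$. Summing over $x$ on the diagonal, we get
\[
\D[XY|Z]-\D[\nm_XY|Z]=-\sum_x\mu_xh_x(K_x(X_x,Y_x),Z_x),
\]
which is \eqref{eq:conn}.
\end{proof}

In the next two lemmas we assume that $n\ge3$ and that $\nabla$ is flat on an open set $U\subset\Wt$. For a local $\nabla$-affine function $\xi$ with $h$-gradient $Z$, put
\[
Q^\xi_x=h_x(K_x(\cdot,\cdot),Z_x).
\]
This is a function of $f$ with values in the symmetric bilinear forms on $\R^{\E_x}$. For $f\in U$, call $W\in T_f\Wt$ \emph{$x$-admissible} if $W_x=0$ and $WQ_x^\xi=0$ for all such $\xi$ defined near $f$. The $x$-admissible vectors form a linear subspace.

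\begin{lem}\label{lem:adm}
A tangent vector $W$ at $f\in U$ with $W_x=0$ is $x$-admissible in each of the following cases:
\begin{enumerate}
\item $W_y=0$ for some $y\neq x$;
\item $n\ge4$;
\item $K_y$ vanishes on $U$ for every $y\ne x$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $Q_z=Q^\xi_z$. By \eqref{eq:conn},
\[
(\nm d\xi)(X,Y)=d\xi(\nabla_XY-\nm_XY)=\sum_z\mu_zQ_z(X_z,Y_z).
\]
Take $\nm$-parallel fields $W,X,Y$. Differentiating along $W$ and using \eqref{eq:m}, we find
\begin{align*}
WXY\xi=\Theta(W,X,Y)-\sum_z\big\{&(W\mu_z)Q_z(X_z,Y_z)+(X\mu_z)Q_z(W_z,Y_z)\\
&+(Y\mu_z)Q_z(W_z,X_z)\big\},
\end{align*}
where $\Theta(W,X,Y)=\sum_z\mu_z(WQ_z)(X_z,Y_z)$. Hence the tensor $\Theta$ is totally symmetric.

In case (1), choose a third state $z$. Take $X$ supported in $\{x,z\}$ and $Y$ supported in $\{x,y\}$, with $X_x,Y_x$ arbitrary. The supports of $W$ and $Y$ are disjoint, so
\[
\mu_x(WQ_x)(X_x,Y_x)=\Theta(W,X,Y)=\Theta(X,W,Y)=0.
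\]
In case (3) the same equalities hold for all tangent $X,Y$, because $\Theta$ has only the term indexed by $x$. In case (2), $W$ is a sum of tangent vectors, each supported in at most two states other than $x$, and (1) applies to each of them.
\end{proof}

Fix $x$ and $s,t\in\E_x$, and put $k=K_x(\delta_s,\delta_t)$, a vector field on $\Omega_x$. Our aim is to show $k=0$. Let $\sigma$ be the $1$-form $\sigma(Y)=h_x(k,Y_x)$ on $\Wt$, and let $S$ be its $h$-dual vector field. Define $\nu\in\R^\E$ by $h_z(\nu_z,u)=u\cdot v$ for $u\in\R^{\E_z}$, so that $\lambda(\nu)>0$. Then
\begin{equation}\label{eq:S}
S_x=\frac k{\mu_x}-c\,\nu_x,\qquad S_z=-c\,\nu_z\quad(z\ne x),\qquad c=\frac{k\cdot v}{\lambda(\nu)}.
\end{equation}
Indeed, this vector satisfies $\lambda(S)=0$ and $h(S,Y)=\sigma(Y)-c\lambda(Y)=\sigma(Y)$ for tangent $Y$. For tangent vector fields $W,Y$ we also put
\[
\Pi(W,Y)=\sum_zY_z\cdot W(\mu_zv)=-\sum_z\mu_z(WY_z)\cdot v.
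\]
The two expressions agree because $\lambda(Y)=0$. The first shows that $\Pi$ is a tensor, and the second shows that it is symmetric, since $\lambda([W,Y])=0$.

\begin{lem}\label{lem:key}
Let $W$ be $x$-admissible at $f\in U$.
\begin{enumerate}
\item For all $Y\in T_f\Wt$,
\begin{equation}\label{eq:key}
c\,\Pi(W,Y)=\sum_{z\ne x}\big\{c\,\mu_zK_z^*(W_z,Y_z)\cdot v+(S\mu_z)h_z(W_z,Y_z)\big\}.
\end{equation}
\item If $W\neq0$ and $c$ vanishes near $f$, then $k(f_x)=0$.
\end{enumerate}
\end{lem}
\begin{proof}
The gradients $Z$ of local $\nabla$-affine functions $\xi$ are $\nabla^*$-parallel and span $T_f\Wt$. Since $\sigma(Z)=Q_x^\xi(\delta_s,\delta_t)$, admissibility gives $\nabla^*_W\sigma=0$. Thus, for any vector field $Y$,
\[
h_x(k,WY_x)=W(\sigma(Y))=h(\nabla^*_WY,S),
\]
where the first equality uses $W_x=0$. By \eqref{eq:dual} and \eqref{eq:S}, the last expression is
\[
h_x(k,WY_x)-c\sum_z\mu_z\big(WY_z+K_z^*(W_z,Y_z)\big)\cdot v-\sum_z(S\mu_z)h_z(W_z,Y_z).
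\]
This proves (1).

For (2), we have $k\cdot v=0$ near $f$. Let $u\in\R^\X$ satisfy $((I-A)u)_x=0$, and take $Y$ as in Lemma \ref{lem:rows} (3). As $Y_x=0$, differentiating $k\cdot v$ along $Y$ gives $k\cdot u=0$. Therefore $k^T=\beta\,\delta_x^T(I-A)$ at $f$ for some $\beta\in\R$. By \eqref{eq:var} and \eqref{eq:S}, $(S\mu)^T(I-A)=k^T$, so $S\mu-\beta\delta_x\in\R\mu$. The components of $S\mu$ sum to zero, whence $S\mu=\beta(\delta_x-\mu)$. Now \eqref{eq:key} with $Y=W$ reads $0=-\beta h(W,W)$. Hence $\beta=0$.
\end{proof}

The rest of the argument depends on the shape of the graph.

\begin{dfn}
A \emph{necklace} is a directed cycle through all $n\ge2$ states, together with a possibly empty set of loops. It is \emph{exceptional} if $n\le3$, or if $n=4$ and it has a loop. No other graph is called exceptional.
\end{dfn}

Up to isomorphism there are $3$, $4$ and $5$ exceptional graphs with $2$, $3$ and $4$ states, twelve in all. A strongly connected graph which is not a necklace has a state $z$ with edges to two distinct states $y_1,y_2\ne z$; in particular $n\geq 3$.

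\begin{prop}\label{prop:branch}
Suppose that the graph is not a necklace and that $\nabla$ is flat on an open set $U$. Then $K_x(f_x)=0$ for all $x\in\X$ and $f\in U$.
\end{prop}
\begin{proof}
Take $z,y_1,y_2$ as above. At any $f\in U$, let $W$ be the tangent vector supported in $\{z\}$ with $W_z=\delta_{y_1}/v_{y_1}-\delta_{y_2}/v_{y_2}$. The vector
\[
u=\delta_{y_1}+\frac{A_{zy_1}}{1-A_{zz}}\,\delta_z
\]
satisfies $((I-A)u)_z=0$. Lemma \ref{lem:rows} (3) gives a tangent vector $Y$ with $Y_z=0$ and $Yv\in u+\R v$. The supports of $W$ and $Y$ are disjoint, while
\[
\Pi(W,Y)=\Pi(Y,W)=\mu_zW_z\cdot u=\mu_z/v_{y_1}\ne0.
\]

Let $x\ne z$. By Lemma \ref{lem:adm} (1), $W$ is $x$-admissible, and \eqref{eq:key} gives $c=0$. This holds at every point of $U$, so $k=0$ on $U$ by Lemma \ref{lem:key} (2). As $s,t$ were arbitrary, $K_x=0$ on $U$.

Now let $x=z$. By what we have just shown and Lemma \ref{lem:adm} (3), the nonzero vector $Y$ is $z$-admissible. The same argument with $W$ and $Y$ exchanged gives $K_z=0$ on $U$.
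\end{proof}

For a necklace, label the states by $\Z/n\Z$ along the cycle and put
\[
a_z=1-A_{zz},\qquad b_z=f(z,z+1),\qquad \ell_z=\log(b_z/a_z),\qquad J_z=\eta_{z,z+1}.
\]
The first three are functions on $\Omega_z$. Here $a_z,b_z$ are affine, $a_z=1$ if $z$ has no loop, and $\ell_z$ is a submersion onto $\R$. The eigenvector equations read $b_zv_{z+1}=a_zv_z$ and $\mu_zb_z=\mu_{z+1}a_{z+1}$. Consequently
\begin{equation}\label{eq:neck}
\Wt=\Big\{f\in\prod_z\Omega_z\ \Big|\ \sum_z\ell_z=0\Big\},\qquad J_{z-1}=\mu_za_z,\qquad J_z=\mu_zb_z.
\end{equation}

\begin{prop}\label{prop:neck}
Suppose that the graph is a necklace which is not exceptional and that $\nabla$ is flat on $\Wt$. Then every $K_x$ vanishes identically.
\end{prop}
\begin{proof}
We have $n\ge4$. Choose $v_z=1/(\mu_za_z)$. Then $\mu_zu\cdot v=d\ell_z(u)$ for $u\in\R^{\E_z}$. Hence $\Pi(W,Y)=\sum_z\rd^2\ell_z(W_z,Y_z)$ and $\nu_z=L_z/\mu_z$, where $L_z$ is the $h_z$-gradient of $\ell_z$.

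Suppose that some $K_x\not\equiv0$. Rotate the labels so that $x=0$, and choose $s,t$ with $k\not\equiv0$. By Lemmas \ref{lem:adm} (2) and \ref{lem:key} (2), $c\not\equiv0$. Thus the open set $O=\{d\ell_0(k)\ne0\}\subset\Omega_0$ is nonempty. We work on $\{f\in\Wt\mid f_0\in O\}$, where $c\ne0$. On this set, $f_0\in O$ and any two other rows can be prescribed independently, by \eqref{eq:neck} and $n\geq4$. Put
\[
\kappa_z=S\mu_z/c,\qquad j_z=SJ_z/c,\qquad\text{so that}\quad\sum_z\kappa_z=0.
\]

Fix $z\ne0$. In \eqref{eq:key} we may take $Y$ supported in $\{0,z\}$, with $W_z$ and $Y_z$ arbitrary. This gives $\rd^2\ell_z-d\ell_z\circ K_z^*=\kappa_zh_z$. By duality of the two connections on $\Omega_z$, this is equivalent to
\begin{equation}\label{eq:L}
\rd_uL_z+K_z(u,L_z)=\kappa_zu\qquad(u\in\R^{\E_z}).
\end{equation}
In particular $\kappa_z$ is a smooth function of $f_z$ alone. From \eqref{eq:S} and \eqref{eq:neck} we get
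\begin{equation}\label{eq:j}
j_{z-1}=\kappa_za_z-da_z(L_z),\qquad j_z=\kappa_zb_z-db_z(L_z)\qquad(z\neq0).
\end{equation}
So $j_{z-1}$ and $j_z$ are also functions of $f_z$ alone. For $1\le z\le n-2$, the function $j_z$ thus depends only on $f_z$ and also only on $f_{z+1}$. Hence $j_1,\dots,j_{n-2}$ are constant.

On the other hand, \eqref{eq:j} gives
\begin{equation}\label{eq:pos}
\frac{j_{z-1}}{a_z}-\frac{j_z}{b_z}=h_z(L_z,L_z)>0\qquad(z\ne0).
\end{equation}
If $j_{z-1}$ and $j_z$ are constant, then $j_{z-1}\ge0\ge j_z$, because $b_z/a_z$ takes all positive values. It follows that \emph{no four consecutive terms of the list $j_0,j_1,\dots,j_{n-1}$ are all constant}: the middle two would vanish, against \eqref{eq:pos}. This is a contradiction if $n\ge6$.

If there are no loops, then $\kappa_z=j_{z-1}$ for all $z$, so $j_0+j_{n-1}$ is constant. Since $j_0$ depends only on $f_1$ and $j_{n-1}$ only on $f_{n-1}$, both are constant, and we again have a contradiction.

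There remains the case $n=5$ with at least one loop. Here neither $j_0$ nor $j_4$ is constant. If $K_1\equiv0$, then differentiating \eqref{eq:j} for $z=1$ and using \eqref{eq:L} gives $dj_0=a_1d\kappa_1$ and $0=dj_1=b_1d\kappa_1$, which is impossible. Thus $K_0\not\equiv0$ implies $K_1\not\equiv0$. Going around the cycle, we see that no $K_z$ vanishes identically. We may therefore assume from the start that there is a loop at $0$.

At $z=0$, the formulas \eqref{eq:j} acquire an extra term from \eqref{eq:S}:
\[
j_4=\kappa_0a_0-da_0(L_0)+\frac{da_0(k)}c,\qquad j_0=\kappa_0b_0-db_0(L_0)+\frac{db_0(k)}c.
\]
On $O$ put $\Delta=a_0b_0\,d\ell_0(k)$, $P_1=db_0(k)/\Delta$ and $P_2=da_0(k)/\Delta$. Then
\begin{equation}\label{eq:line}
P_1a_0-P_2b_0=1.
\end{equation}
Eliminating $1/c$, we see that $P_1j_4-P_2j_0+\kappa_1+\kappa_2+\kappa_3+\kappa_4$ depends only on $f_0$. Its derivative along a tangent vector $W$ supported in $\{1,2\}$ yields
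\[
P_2(f_0)\,dj_0(W_1)=d\kappa_1(W_1)+d\kappa_2(W_2).
\]
Fix $f_1,f_2,W_1,W_2$ with $dj_0(W_1)\ne0$ and $d\ell_1(W_1)+d\ell_2(W_2)=0$, and let $f_0$ vary in $O$. We conclude that $P_2$ is constant. Using $\{4,2\}$ in place of $\{1,2\}$, we find that $P_1$ is constant too. Then \eqref{eq:line} confines the open subset $O$ of the $(a_0,b_0)$-plane to a line, which is absurd.
\end{proof}

\begin{thm}\label{thm:main}
Let $(\X,\E)$ be strongly connected with at least two states. If it is not one of the twelve exceptional graphs, then the following hold for every row divergence $\D$ on $\Wt$.
\begin{enumerate}
\item The structure $(h,\nabla,\nabla^*)$ induced by $\D$ is dually flat if and only if it coincides with that of $\D_\phi$ for some row potentials $\phi$. In that case $\nabla=\nm$, and $\bar\vp_\phi$ is a potential.
\item $\D$ is Bregman in some coordinate system if and only if there are row potentials $\phi$ with $d_x=B_{\phi_x}$ for all $x$.
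\end{enumerate}
On each exceptional graph there is a row divergence which is Bregman and has $\nabla\neq\nm$, so that both \textup{(1)} and \textup{(2)} fail.
\end{thm}
\begin{proof}
The ``if'' parts follow from Proposition \ref{prop:exist}. Suppose that the graph is not exceptional and that $\nabla$ is flat. By Propositions \ref{prop:branch} and \ref{prop:neck} and Lemma \ref{lem:rows} (1), all $K_x$ vanish, so $\nabla=\nm$ by \eqref{eq:conn}. Moreover $(\rd_uh_x)(u',u'')=h_x(u',K_x^*(u,u''))$ is symmetric in $u,u''$. As $\Omega_x$ is convex, $h_x=\rd^2\phi_x$ for some $\phi_x$. Then $\D$ and $\D_\phi$ induce the same $h$ and $\nabla$, which proves (1).

Suppose that $\D$ is Bregman. By Lemma \ref{lem:rank} the preceding paragraph applies, and all functions $\D(\cdot,g)-\D(\cdot,g')$ are $\nm$-affine. Evaluating their Hessians at $f=g'$ by \eqref{eq:hess}, we get
\begin{equation}\label{eq:finite}
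\sum_x\mu_x\big\{\rd_p^2d_x(f_x,g_x)-h_x(f_x)\big\}(X_x,Y_x)=0\qquad(X,Y\in T_f\Wt)
\end{equation}
for all $f,g\in\Wt$, where $\rd_p$ acts on the first argument. By Lemma \ref{lem:rows} (1) and (4), $\rd_p^2d_x(p,q)=\rd^2\phi_x(p)$ for all $p,q\in\Omega_x$. So $d_x(\cdot,q)-B_{\phi_x}(\cdot,q)$ is affine. It vanishes to first order at $q$, hence identically. This proves (2).

Now let the graph be exceptional. For the cycle of length two without loops, take $d_z(p,q)=\frac12b_z(p)(\ell_z(p)-\ell_z(q))^2$. Since $J_0+J_1=1$ and $\ell_1=-\ell_0$, we get $\D(f,g)=\frac12(\ell_0(f_0)-\ell_0(g_0))^2$. This is Bregman in the coordinate $\ell_0$, which is unbounded and therefore not $\nm$-affine.

In the other eleven cases, we may assume that $0$ has a loop if $n$ is even. Choose $s_z\in\{a_z,b_z\}$ and signs $\epsilon_z$ according to the table, and put $t_z=s_ze^{\epsilon_z\ell_z}$.
\[
\begin{array}{c|l|l}
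n&(s_z,\epsilon_z)\text{ for }z=0,\dots,n-1&\text{generators of }V_0\\ \hline
2&(a_0,-),\ (b_1,+)&J_1,\ J_1^2/J_0\\
3&(b_0,-),\ (b_1,+),\ (a_2,+)&J_0+J_1,\ J_2,\ J_1^2/J_0\\
4&(a_0,-),\ (b_1,+),\ (a_2,+),\ (b_3,-)&J_1+J_3,\ J_2,\ J_1^2/J_0,\ J_3^2/J_0
\end{array}
\]
The last column defines a linear space $V_0$ of functions on $\Wt$. Put $\omega_z=(1-a_z)/t_z$, except that $\omega_0=(1-a_0+b_0)/t_0$ when $n$ is even. With $\Phi(u)=e^u-1-u$, define
\[
d_z(p,q)=s_z(p)\,\Phi\big(\epsilon_z(\ell_z(p)-\ell_z(q))\big)+\tfrac12t_z(p)\big(\omega_z(p)-\omega_z(q)\big)^2.
\]
If $z$ has no loop, then $\omega_z=0$ and $\ell_z$ is a coordinate on $\Omega_z$. If $z$ has a loop, then $(\ell_z,\omega_z)$ is a global coordinate system: $t_z/a_z$ is a function of $\ell_z$, so at fixed $\ell_z$ the derivative of $\omega_z$ in $a_z\in(0,1)$ is negative. In both cases $d_z$ is a divergence.

Up to a function of $f$ alone, $\D(f,g)$ equals
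\[
\sum_z\epsilon_z\mu_zs_z\,\ell_z(g_z)+\sum_z\mu_zt_z\Big\{e^{-\epsilon_z\ell_z(g_z)}+\tfrac12\omega_z(g_z)^2\Big\}-\sum_z\mu_zt_z\omega_z\cdot\omega_z(g_z),
\]
where factors without an argument are evaluated at $f$. By \eqref{eq:neck}, the first sum is
\[
2J_1\ell_1(g_1),\qquad-(J_0+J_1)\ell_0(g_0),\qquad(J_1+J_3)\big(\ell_1(g_1)+\ell_2(g_2)\big)
\]
for $n=2,3,4$ respectively. Since $e^{\ell_z}=J_z/J_{z-1}$, each $\mu_zt_z$ is one of the listed generators of $V_0$. The function $\mu_zt_z\omega_z$ is zero if $z$ has no loop. At a loop it is $\eta_{zz}$, except that it is $\eta_{00}+J_0$ for $z=0$ and even $n$.

Adjoining these functions, one for each loop, to $V_0$ gives a space $V_1\supset V(\D)$ of dimension at most $|\E|$. The table shows that $V_1$ contains $\sum\eta_{xy}=1$. By Lemma \ref{lem:rank}, $\D$ is Bregman and $V(\D)+\R1=V_1$. Hence $J_1^2/J_0$ is $\nabla$-affine. It is unbounded, so $\nabla\ne\nm$.
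\end{proof}

\begin{exam}\label{ex:chi}
Let $\chi$ be smooth on $(0,\infty)$ with $\chi''>0$, and write $|p|=\sum_yp_y$. The functions
\[
\phi_x(p)=\sum_yp_y\log\frac{p_y}{|p|}+\chi(|p|)
\]
are row potentials. Indeed, the Hessian of the sum is positive semidefinite with kernel $\R p$, and that of $\chi(|p|)$ is positive semidefinite and positive on this line. With $\eta_x=\sum_y\eta_{xy}$, we have
\begin{equation}\label{eq:chi}
\bar\vp_\phi(\eta)=\sum_{(x,y)\in\E}\eta_{xy}\log\frac{\eta_{xy}}{\eta_x}+\sum_{x\in\X}\eta^x\chi\Big(\frac{\eta_x}{\eta^x}\Big).
\end{equation}
The last sum is constant on $\W$. Thus every $\chi$ gives a dually flat structure on $\Wt$ which restricts to Nagaoka's. The choice $\chi(t)=t\log t-t+1$ gives Nakajima's potential $\bar\vp$.
\end{exam}

\section{$F$-divergences on a Markov chain and their curvature}
In this section the graph may be exceptional. Let $F$ be a standard convex function, $\nabla$ the connection of $\D_F$, and $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$ its curvature. Put
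\[
G(t)=t^2F''(t),\qquad\gamma=G'(1)=F'''(1)+2.
\]
Note that $F=\FKL$ if and only if $G\equiv1$. For a tangent vector $X$ at $f$ and $e\in\E$, put $\hat X_e=X(e)/f(e)$. Since $\rd_p^2\big(pF(q/p)\big)=G(q/p)/p$, Lemma \ref{lem:formulas} gives
\begin{equation}\label{eq:Fconn}
h(X,Y)=\sum_e\eta_e\hat X_e\hat Y_e,\qquad h(\nabla_XY-\nm_XY,Z)=-\gamma\sum_e\eta_e\hat X_e\hat Y_e\hat Z_e.
\end{equation}

\begin{prop}\label{prop:trace}
Let $w\in\W$, normalize $v$ so that $v=(1,\dots,1)^T$ at $w$, and put $\Gamma(X,Y)=\mu^TA(X)\,Yv$ for $X,Y\in T_w\Wt$. Then
\[
\tr R(X,Y)=\gamma\,\{\Gamma(Y,X)-\Gamma(X,Y)\}.
\]
If $|\E|\ge3$ and $\gamma\ne0$, the $2$-form $\tr R$ on $\Wt$ is nonzero at every point of $\W$ and on a dense open subset of $\Wt$.
\end{prop}
\begin{proof}
At any $f\in\Wt$, give $\R^\E$ the inner product with weights $\eta_e$. The map $X\mapsto\hat X$ identifies $T_f\Wt$ with the orthogonal complement of the vector $(v_y)_{(x,y)\in\E}$. The orthogonal projection $P$ onto this complement has diagonal entries $1-\pi_e$, where
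\[
\pi_{xy}=\frac{\eta_{xy}v_y^2}{\sum_{(s,t)\in\E}\eta_{st}v_t^2}.
\]
By \eqref{eq:Fconn}, the endomorphism $C_X=\nabla_X-\nm_X$ is the restriction of $-\gamma P\operatorname{diag}(\hat X)$. Hence $\tr C=-\gamma\sum_e(1-\pi_e)\,d\log f(e)$. As $\nm$ is flat and commutators are traceless,
\[
\tr R(X,Y)=d(\tr C)(X,Y)=\gamma\sum_e\big\{(X\pi_e)\hat Y_e-(Y\pi_e)\hat X_e\big\}.
\]
At $w$ the denominator of $\pi_e$ is one, and its derivative does not contribute because $\sum_e\eta_e\hat Y_e=0$. Therefore
\[
\sum_e(X\pi_e)\hat Y_e=(X\mu)^TA(Y)v+h(X,Y)+2\Gamma(Y,X).
\]
By \eqref{eq:var}, $(X\mu)^TA(Y)v=(X\mu)^T(I-A)Yv=\Gamma(X,Y)$. Antisymmetrizing gives the formula.

We show that $\Gamma$ is not symmetric if $|\E|\ge3$. By Lemma \ref{lem:rows} (3), $Xv$ can be prescribed freely modulo $v$. Suppose first that some $\E_z$ contains distinct $y_1,y_2$, one of which may be $z$. Take $Y$ supported in $\{z\}$ with $Y_z=\delta_{y_1}-\delta_{y_2}$, and $X$ with $Xv\in\delta_{y_1}+\R v$. Then $Yv\in\R v$, so $\Gamma(X,Y)=0$, whereas $\Gamma(Y,X)=\mu_z$.

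Otherwise the graph is a cycle of length $n\ge3$ without loops, and $w\equiv1$. For $u=Xv$ and $u'=Yv$, \eqref{eq:var} gives $X(z,z+1)=u_z-u_{z+1}$, and so
\[
\Gamma(X,Y)-\Gamma(Y,X)=\frac1n\sum_z(u_zu'_{z+1}-u'_zu_{z+1}).
\]
This equals $1/n$ when $u\in\delta_0+\R v$ and $u'\in\delta_1+\R v$. Finally, $\tr R$ is real analytic in $\eta$ on the connected open simplex, which gives the density statement.
\end{proof}

\begin{thm}\label{thm:F}
Let $(\X,\E)$ be strongly connected with at least two states, and let $F$ be a smooth standard convex function.
\begin{enumerate}
\item If $|\E|\ge3$, the connection of $\D_F$ is flat on some nonempty open subset of $\Wt$ if and only if $F'''(1)=-2$. In that case $\D_F$ induces the structure of Theorem \ref{thm:N}.
\item $\D_F$ is Bregman in some coordinate system of $\Wt$ if and only if $F=\FKL$.
\item If $|\E|\ge3$, $\bar\D_F$ is Bregman in some coordinate system of $\F^+$ if and only if $F=\FKL$.
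\end{enumerate}
\end{thm}
\begin{proof}
Part (1) follows from \eqref{eq:Fconn} and Proposition \ref{prop:trace}. The ``if'' parts of (2) and (3) are Theorem \ref{thm:N}.

For the converses, first let $N=|\E|-1\ge2$ and put $V=V(\D_F)$. Either hypothesis implies $\dim V\le N+1$. For (2) this is Lemma \ref{lem:rank}. For (3), $V(\bar\D_F)$ lies in the span of $1$ and the $N+1$ coordinates. It does not contain $1$, since its elements are homogeneous of degree one, and restriction maps it onto $V$.

We now use a standard argument of centroaffine geometry (cf.\ \cite{NS}). For $Z\in T_g\Wt$, let $\xi_Z$ be the derivative of $\D_F(\cdot,g)$ with respect to $g$ along $Z$. It belongs to $V$, as $V$ is finite-dimensional. At the point $g$ it satisfies
\[
\xi_Z=0,\qquad d\xi_Z=-h(\cdot,Z),\qquad\nabla d\xi_Z=0.
\]
Also $\D_F(\cdot,g')-\D_F(\cdot,g)$ is nonzero at $g$ if $g'\ne g$. So the map $\xi\mapsto(\xi(g),d\xi_g)$ from $V$ to $\R\oplus T_g^*\Wt$ is onto, hence bijective, and the $\xi_Z$ are exactly the elements of $V$ vanishing at $g$. Consequently there is a smooth symmetric tensor $\tau$ with $\nabla d\xi=\xi\tau$ for all $\xi\in V$.

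Let the components of $\Xi:\Wt\to\R^{N+1}$ be a basis of $V$. Then $XY\Xi=(\nabla_XY)\Xi+\tau(X,Y)\Xi$, so $\det(\Xi,X_1\Xi,\dots,X_N\Xi)$ defines a nowhere vanishing $\nabla$-parallel volume form. Thus $\tr R=0$. By Proposition \ref{prop:trace}, $\gamma=0$ and $\nabla=\nm$. It follows that $\nabla\nabla d\xi=d\xi\otimes\tau+\xi\nabla\tau$ is totally symmetric. For $\xi=\xi_Z$ at $g$ this says
\[
h(X,Z)\tau(Y,\cdot)=h(Y,Z)\tau(X,\cdot).
\]
Taking $X=Z\neq0$ orthogonal to $Y$, we get $\tau=0$. Hence $V$ consists of $\nm$-affine functions, and \eqref{eq:finite} holds. It reads
\[
\sum_e\eta_e\big\{G(g(e)/f(e))-1\big\}\hat X_e\hat Y_e=0\qquad(X,Y\in T_f\Wt).
\]
Given $e$, choose two further edges $e',e''$, and tangent vectors $X,Y$ whose nonzero entries are exactly at $\{e,e'\}$ and $\{e,e''\}$. We obtain $G(g(e)/f(e))=1$. If $e$ is not a loop, $g(e)/f(e)$ takes every positive value by Lemma \ref{lem:rows} (1). Hence $G\equiv1$.

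It remains to prove (2) for $|\E|=2$, that is, for the cycle of length two without loops. Put $s=\log f(0,1)$, $s'=\log g(0,1)$, $t=s'-s$ and $\zeta=\tanh(s/2)$. Then $\eta_{01}=(1+\zeta)/2$ and
\[
\D_F=\Psi_+(t)+\zeta\Psi_-(t),
\]
where $\Psi_+$ and $\Psi_-$ are the even and odd parts of $F(e^t)$. Applying $-\rd_s\rd_{s'}$ to \eqref{eq:pair} gives
\begin{equation}\label{eq:two}
\xi'(s)\theta'(s+t)=\Psi_+''(t)+\zeta\Psi_-''(t)-\tfrac12(1-\zeta^2)\Psi_-'(t).
\end{equation}
The value and the $t$-derivative at $t=0$ yield $\xi'\theta'=1$ and $\theta''/\theta'=m\zeta/2$, where $m=2\Psi_-'''(0)$. So $\theta'$ is proportional to $\cosh^m(s/2)$, and the left-hand side of \eqref{eq:two} equals
\[
\big(\cosh(t/2)+\zeta\sinh(t/2)\big)^m.
\]
The right-hand side is a polynomial of degree at most two in $\zeta\in(-1,1)$, so $m\in\{0,1,2\}$. If $m\le1$, the coefficient of $\zeta^2$ gives $\Psi_-=0$. Then $m=0$ and $\Psi_+''=1$, so $F(u)=\frac12(\log u)^2$, which is not convex. Hence $m=2$. Comparing coefficients gives $\Psi_-'=\cosh t-1$ and $\Psi_+''=\cosh t$, that is, $F(e^t)=e^t-1-t$.
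\end{proof}

\begin{rem}
Parts (1) and (3) need $|\E|\ge3$. If $|\E|=2$, then $\Wt$ is a curve and every connection on it is flat. For (3), take $m>1$ and define a standard convex function by $F'(u)=(u^{m-1}-u^{-m})/(2m-1)$ and $F(1)=0$. In the notation above, $(1+e^s)\rd_{s'}\D_F$ is a linear combination of $e^{ms}$ and $e^{(1-m)s}$ for each $s'$. Extend $s$ to $\F^+$ by $s=\log(f(0,1)/r(f))$. Then $V(\bar\D_F)$ consists of linear functions of the global coordinates $r(f)(1+e^s)^{-1}(e^{ms},e^{(1-m)s})$, and $\bar\D_F$ is Bregman in these coordinates.
\end{rem}

\begin{exam}
The $\alpha$-divergence corresponds to $F''(t)=t^{(\alpha-3)/2}$, so $\gamma=(\alpha+1)/2$. If $|\E|\ge3$ and $\alpha\ne-1$, its connection is not flat on any nonempty open subset of $\Wt$. This includes the Hellinger case $\alpha=0$ and the case $\alpha=1$, where $F(t)=t\log t-t+1$. The latter is not the reverse of Nakajima's divergence, because the weight $\mu_f$ stays with the first argument.
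\end{exam}

\section{Discussions}
Outside the twelve exceptional graphs, a dually flat row divergence has no freedom in its connection $\nabla$, and its metric is given by one arbitrary row potential for each state. Requiring it to be a Bregman $F$-divergence then leaves only Nakajima's divergence. We close with two comments.

\subsection{Potentials and random trees}
The expression \eqref{eq:chi} has appeared in another context. Dembo, M\"orters and Sheffield \cite[Theorem 2.1]{DMS} consider a Markov chain indexed by a critical Galton--Watson tree conditioned on its size, with a nondegenerate offspring law having superexponential tails. Their rate function for the empirical pair measure is \eqref{eq:chi} plus a linear term, where $\chi$ is the Cram\'er function of the offspring law. The Poisson law gives $\chi(t)=t\log t-t+1$, and hence $\bar\vp$. From this point of view, the expectation parameters outside $\bar T(\W)$ are edge frequencies of trees, and the freedom in Example \ref{ex:chi} reflects the choice of an offspring law.

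\subsection{Parallel priors and the scope of the classification}
A connection with a parallel volume form has $\tr R=0$. By Proposition \ref{prop:trace}, when $|\E|\ge3$ and $\alpha\ne-1$ the connection of the $\alpha$-divergence has no such form on any nonempty open subset of $\Wt$. The $\alpha$-parallel priors of Takeuchi and Amari \cite{TA} therefore have no counterpart for these connections.

Our proofs use variations of the right Perron--Frobenius eigenvector, which is constant along $\W$. They do not classify the row divergences that become Bregman only after restriction to $\W$. Nor have we listed all Bregman row divergences on the twelve exceptional graphs.

\end{document}
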